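# Finite-Time Computation of Linear Transforms on Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear iterations a network of $N$ agents needs to apply a prescribed linear transform to its data. Each agent stores one scalar and combines it with those of its in-neighbors, using time-varying weights. Kar, Püschel and Moura obtained a bound of $N$ iterations for almost all complex transforms when the communication digraph has a Hamiltonian cycle. We show that strong connectivity suffices, and that higher connectivity reduces the bound proportionally. On any $\kappa$-strongly connected digraph, almost all complex transforms are computable in $\lceil (N-1)/\kappa\rceil$ iterations. This number is exactly optimal whenever the digraph is also $\kappa$-regular. Under the same connectivity assumption, almost all real transforms are computable with real weights in $\lceil N/\kappa\rceil$ iterations, and every real or complex transform is computable, with weights in the same field, in $2\lceil N/\kappa\rceil$ iterations. The proofs rest on a factorization theorem for affine spaces of matrices, obtained by perturbing products of singular factors.

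## I. Introduction

Consider $N\ge 2$ agents, where agent $n$ holds a scalar $z_n$ in $\mathbb F=\mathbb R$ or $\mathbb F=\mathbb C$. A matrix $T\in\mathbb F^{N\times N}$ is prescribed, and agent $n$ is to obtain the $n$-th entry of $T\mathbf z$, where $\mathbf z=[z_1\cdots z_N]^\top$. The agents communicate over a digraph $G$ with a self-loop at each vertex. Starting from $z_n(0)=z_n$, they run

$$z_n(t)=\sum_{l\in\Omega_n}a_{nl}(t)\,z_l(t-1),\qquad t=1,\dots,d, \tag{1}$$

where $\Omega_n$ consists of $n$ and its in-neighbors. The weights may depend on $T$, but not on $\mathbf z$. For which digraphs can they be chosen so that $\mathbf z(d)=T\mathbf z$, and how small can $d$ be?

Finite-time methods for averaging and other rank-one transforms are well developed [2], [3]. General functions can be computed by observability methods [4], but the agents must then use past observations, which (1) does not allow. Within model (1), elimination handles arbitrary transforms on connected networks, with a bound at least quadratic in $N$ [5], and weights have been designed numerically [6]. A recent qualitative factorization result for directed cycles appears in [7].

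The undirected path corresponds to products of tridiagonal matrices. Following the method of Ye and Lim [8], Ye [9] gave linear bounds for this case, and Ju and Kim [10] computed the dimensions of the associated varieties. A bound of $2N$ for all complex matrices follows from [11] and the singular value decomposition. We claim no novelty for the path.

The closest work is that of Kar, Püschel and Moura [1]. Their main theorem states that $N$ iterations suffice for almost all complex $T$ if $G$ has a Hamiltonian cycle. They ask whether this hypothesis can be relaxed, and whether fewer iterations suffice on suitable digraphs. We answer both questions. Theorem IV.3 gives the following bounds on every $\kappa$-strongly connected digraph, where $\kappa=1$ is ordinary strong connectivity.

| Transforms | Weights | Iterations |
|---|---|---|
| almost all complex | complex | $\lceil (N-1)/\kappa\rceil$ |
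| almost all real | real | $\lceil N/\kappa\rceil$ |
| all, over $\mathbb F$ | in $\mathbb F$ | $2\lceil N/\kappa\rceil$ |

Strong connectivity is necessary. The first bound is exact on every $\kappa$-regular, $\kappa$-strongly connected digraph. The second is exact on the directed cycle for $N\ge3$, so the real and complex cases differ. We do not claim that the third is sharp. We also show that the conclusion of [1] holds on every strongly connected digraph even when the link weights are frozen at arbitrary positive values and only the self-weights are designed.

Section II formulates the problem and collects standard facts. Section III proves a factorization theorem for affine spaces of matrices. Section IV applies it to networks and gives the lower bounds. Section V discusses what remains open.

## II. Problem Formulation and Preliminaries

**Notation.** The adjacency matrix $\overline A$ of $G$ has $\overline A_{nl}=1$ if $l\in\Omega_n$, and $\overline A_{nl}=0$ otherwise. A *link* is an arc other than a self-loop. For $1\le\kappa\le N-1$, we call $G$ *$\kappa$-strongly connected* if deleting any set of fewer than $\kappa$ vertices leaves a strongly connected digraph. We call it *$\kappa$-regular* if each vertex has $\kappa$ incoming and $\kappa$ outgoing links. The admissible weight matrices form the space

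$$\mathcal S=\{A\in\mathbb F^{N\times N}: A_{nl}=0\text{ whenever }\overline A_{nl}=0\}.$$

For a set $\mathcal L$ of matrices, $\mathcal L^d$ is the set of products of $d$ of its members, and $\mathcal L^\top$ is the set of transposes of its members. Transposition never involves conjugation. We write $\operatorname{ran}C$ for the column space of $C$, and call $\ker C^\top$ its left kernel. Empty products equal the identity $I$.

A property holds for *almost all* points of a finite-dimensional space if it holds outside the zero set of a nonzero polynomial. Such a zero set is closed, nowhere dense and of measure zero, so this implies the notion used in [1]. Finitely many such properties hold simultaneously for almost all points. A rational function that is defined and nonzero at one point is defined and nonzero at almost all points. In particular, a property of almost all square matrices holds for $Q^{-1}$ for almost all $Q$.

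An $m$-dimensional subspace of $\mathbb F^N$ is in *general position* if all $m\times m$ minors of a basis matrix are nonzero. Equivalently, none of its nonzero vectors vanishes in $m$ coordinates. Equivalently again, it is complementary to every coordinate subspace of dimension $N-m$. The last form shows that its annihilator under the pairing $w^\top x$ is also in general position.

**Problem formulation.** We use the definition of [1].

**Definition 1.** A transform $T\in\mathbb F^{N\times N}$ is *computable in $d$ steps* if there are weights in $\mathbb F$ for which (1) gives $\mathbf z(d)=T\mathbf z$ for every $\mathbf z$.

**Matrix factorization reformulation.** Each iteration multiplies the state by a member of $\mathcal S$. Thus $T$ is computable in $d$ steps exactly when $T\in\mathcal S^d$. Note that $I\in\mathcal S$, and that $\mathcal S^d$ is closed under multiplication by diagonal matrices.

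**Standard facts.** We use the Perron–Frobenius and Rouché theorems, together with the following.

- **(F1)** *Implicit function theorem.* Let $\Phi(x,p)$ be a polynomial map over $\mathbb F$ with $\Phi(x_0,p_0)=0$. If its derivative in $x$ at $(x_0,p_0)$ is surjective, then $\Phi(x,p)=0$ is solvable for every $p$ near $p_0$.
- **(F2)** *A consequence of Chevalley's theorem* [12, AG.10.2]. If the image of a polynomial map $\mathbb C^a\to\mathbb C^b$ contains a nonempty Euclidean open set, it contains almost all points.
- **(F3)** *Algebraic dependence.* If $a<b$, the image of a polynomial map $\mathbb F^a\to\mathbb F^b$ lies in the zero set of a nonzero polynomial.
- **(F4)** *Frobenius–König theorem.* An $n\times n$ matrix whose entries are zeros and distinct indeterminates has zero determinant if and only if it has a $p\times q$ zero submatrix with $p+q=n+1$.

**Key technical challenges.** The argument outlined in [1] shows, one factor at a time, that products on a directed cycle fill almost all of their growing sparsity pattern. This fails on other digraphs. On a star, a product of two factors can have full support, yet its block indexed by the leaves is always a diagonal matrix plus a matrix of rank at most one.

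We therefore track kernels. We start from singular factors, each of which annihilates up to $\kappa$ further input directions. A small perturbation of a factor then controls the images of the directions that it annihilated. Perturbations of widely different sizes make the resulting equations triangular. Proving generic factorizations through a surjective derivative is standard [1], [8], [9], and graded diagonal scalings were used by Fisher and Fuller [13] for matrix stabilization. The main work here is to construct suitable singular factors and the equations to be solved near them.

## III. A Structural Factorization from Singular Factors

In this section $\mathcal L$ is any affine subspace of $\mathbb F^{N\times N}$, and $\mathcal L_0$ is the linear space of differences of its members.

**Definition 2.** A matrix $K\in\mathbb F^{N\times m}$ is *steerable* for $\mathcal L$ if $X\mapsto XK$ maps $\mathcal L_0$ onto $\mathbb F^{N\times m}$. A subspace is steerable if one, and hence every, basis matrix of it is. A matrix $C\in\mathcal L$ is a *deflator of order $m\ge1$* if $\dim\ker C=m$, its kernel is steerable for $\mathcal L$, and its left kernel is steerable for $\mathcal L^\top$.

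A steerable matrix has full column rank. Steerability means that some maximal minor of the linear map $X\mapsto XK$, of size $Nm$, is nonzero. These minors are polynomials in $K$.

Let $\mathbf m=(m_1,\dots,m_d)$ be a list of positive integers with sum $|\mathbf m|\le N$. We split a matrix with $|\mathbf m|$ columns as $V=[V_1\cdots V_d]$, where $V_t$ has $m_t$ columns.

**Definition 3.** A *chain of type $\mathbf m$* is a sequence $(C_1,\dots,C_d)$ of deflators of orders $m_1,\dots,m_d$ with $\dim\ker(C_d\cdots C_1)=|\mathbf m|$. A matrix $V\in\mathbb F^{N\times|\mathbf m|}$ is *adapted* to the chain if it has full column rank and $C_t\cdots C_1V_t=0$ for all $t$.

The nullity of a product is at most the sum of the nullities of its factors. A chain attains this bound, so

$$\dim\ker(C_t\cdots C_s)=m_s+\dots+m_t\qquad(s\le t). \tag{2}$$

The kernels of $C_t\cdots C_1$ are nested, so every chain has an adapted matrix. If $V$ is adapted, then $[V_1\cdots V_t]$ is a basis of $\ker(C_t\cdots C_1)$. Consequently

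$$K_t=C_{t-1}\cdots C_1V_t \tag{3}$$

has independent columns and is a basis of $\ker C_t$. Multiplying $V$ on the right by an invertible upper triangular matrix keeps it adapted. Finally, $(C_d^\top,\dots,C_1^\top)$ is a chain in $\mathcal L^\top$ of the reversed type.

We first show that kernels can be moved.

**Lemma III.1.** *Let $C\in\mathcal L$, and let $K\in\mathbb F^{N\times m}$ be steerable with $CK=0$. There is a rational map $\Gamma$ from $\mathbb F^{N\times m}$ to $\mathcal L$, defined at $K$, such that $\Gamma(K)=C$ and $\Gamma(K')K'=0$ wherever it is defined.*

*Proof.* Choose a subspace of $\mathcal L_0$ on which $X\mapsto XK$ is a bijection onto $\mathbb F^{N\times m}$. Solve $XK'=-CK'$ for $X$ in that subspace by Cramer's rule, and put $\Gamma(K')=C+X$. ∎

**Lemma III.2.** *Let $V^0$ be adapted to a chain $(C_1,\dots,C_d)$. There are rational maps $C_t(V)$, defined at $V^0$ with $C_t(V^0)=C_t$, whose values for almost all $V$ form a chain of the same type to which $V$ is adapted.*

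*Proof.* Let $K_t$ be given by (3) for $V^0$, and let $\Gamma_t$ be the map of Lemma III.1 for $(C_t,K_t)$. Define recursively

$$K_t(V)=C_{t-1}(V)\cdots C_1(V)V_t,\qquad C_t(V)=\Gamma_t(K_t(V)).$$

These maps are rational, are defined at $V^0$ with the required values, and satisfy $C_t(V)K_t(V)=0$.

For each $t$, fix the positions of $N-m_t$ independent columns of $C_t$. By considering minors that are nonzero at $V^0$, we find that for almost all $V$ the matrix $V$ has full column rank, each $K_t(V)$ is steerable, and the selected columns of each $C_t(V)$ are independent. For such $V$ we have $\ker C_t(V)=\operatorname{ran}K_t(V)$.

The left kernel of $C_t(V)$ is then the annihilator of the selected columns. By Cramer's rule it has a basis matrix that is rational in $V$ and is a basis of $\ker C_t^\top$ at $V^0$. Hence it is steerable for $\mathcal L^\top$ for almost all $V$, and $C_t(V)$ is a deflator of order $m_t$. The full product annihilates $V$ and has nullity at most $|\mathbf m|$, so these deflators form a chain. ∎

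When $|\mathbf m|=N$, we call a sequence $(C_1,\dots,C_d)$ *transversal* to $U\in\mathbb F^{N\times N}$ if

$$\operatorname{rank}\,[\,C_d\cdots C_{t+1}\ \ \ U_{t+1}\ \cdots\ U_d\,]=N\qquad(1\le t<d). \tag{4}$$

**Lemma III.3.** *Suppose that $\mathcal L$ contains deflators of orders $m_1,\dots,m_d$, and that $|\mathbf m|\le N$.*

*(a) Almost every $V\in\mathbb F^{N\times|\mathbf m|}$ is adapted to some chain of type $\mathbf m$.*

*(b) If $|\mathbf m|=N$ and $U$ is any fixed invertible matrix, then almost every $V$ is adapted to some chain of type $\mathbf m$ that is transversal to $U$.*

*Proof.* (a) By Lemma III.2 it suffices to find one chain. We use induction on $d$. For $d=1$, a chain exists by hypothesis.

Let $d>1$ and $p=m_2+\dots+m_d$. By induction, almost every $V'\in\mathbb F^{N\times p}$ is a basis of $\ker(C_d\cdots C_2)$ for some chain of type $(m_2,\dots,m_d)$. By the case $d=1$ applied to $\mathcal L^\top$, almost every $W\in\mathbb F^{N\times m_1}$ is a basis of the left kernel of some deflator $C_1\in\mathcal L$.

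For an invertible $Q$, let $V'$ be the first $p$ columns of $Q$, and let $W^\top$ be the last $m_1$ rows of $Q^{-1}$. For almost all $Q$, both of the preceding statements apply. Since $p+m_1\le N$, we have $W^\top V'=0$. Thus $\ker(C_d\cdots C_2)\subseteq\operatorname{ran}C_1$, and $C_d\cdots C_1$ has nullity $p+m_1$.

(b) Apply (a) to $\mathcal L^\top$ and the reversed type. For almost every $W=[W_d\cdots W_1]$, this gives a chain of type $\mathbf m$ in $\mathcal L$ such that $[W_d\cdots W_{t+1}]$ is a basis of the left kernel of $C_d\cdots C_{t+1}$ for each $t<d$. Condition (4) then says that the square matrices

$$[W_d\cdots W_{t+1}]^\top[U_{t+1}\cdots U_d]$$

are nonsingular. Since $U$ is invertible, this holds for almost all $W$.

So one transversal chain exists. Apply Lemma III.2 to it and to any adapted $V^0$. The rank conditions (4) hold at $V^0$, and therefore for almost all $V$. ∎

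We now turn singular products into exact factorizations. In the following theorem the $C_t$ need not form a chain.

**Theorem III.4.** *Let $|\mathbf m|=N$, let $e_1>\dots>e_d\ge0$ be integers, and let $0\le r\le N$. With the convention $0^0=1$, put*

$$D_\eta=\operatorname{diag}(\eta^{e_1}I_{m_1},\dots,\eta^{e_d}I_{m_d}),\qquad \Delta=\operatorname{diag}(0_{N-r},I_r).$$

*Let $C_1,\dots,C_d\in\mathcal L$ and $U,V\in\mathbb F^{N\times N}$, with $V$ invertible, and define $K_t$ by (3). Assume that*

1. *each $K_t$ is steerable;*
2. *$[C_1K_1\ \cdots\ C_dK_d]=UD_0\Delta$;*
3. *$(C_1,\dots,C_d)$ is transversal to $U$.*

*Then $U'D_\eta\Delta V^{-1}\in\mathcal L^d$ for all $(\eta,U')$ in a neighborhood of $(0,U)$.*

*Proof.* We set up polynomial equations with parameters $(\eta,U')$. The unknowns are $A_1,\dots,A_d\in\mathcal L$, matrices $Y_t\in\mathbb F^{N\times m_t}$ for $t<d$, and a strictly block lower triangular matrix $L$ with blocks $L_{st}\in\mathbb F^{m_s\times m_t}$ for $s>t$.

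Put $Y_d=U'_d$, and let $\Delta_t$ be the $t$-th diagonal block of $\Delta$. Let $M$ be strictly block lower triangular with

$$M_{st}=\eta^{e_t-e_s}L_{st}\qquad(s>t).$$

Then $M$ is polynomial in $(\eta,L)$, vanishes at $\eta=0$, and satisfies $LD_\eta=D_\eta M$. With $\widetilde V=V(I+M\Delta)$, the equations are

$$A_t\cdots A_1\widetilde V_t=\eta^{e_t}Y_t\Delta_t\qquad(1\le t\le d), \tag{5}$$

$$A_d\cdots A_{t+1}Y_t-\sum_{s>t}U'_sL_{st}=U'_t\qquad(1\le t<d). \tag{6}$$

*Any solution gives the factorization.* Let $P=A_d\cdots A_1$. Multiply (5) by $A_d\cdots A_{t+1}$ and use (6), or $Y_d=U'_d$ when $t=d$. This gives

$$P\widetilde V=U'(I+L)D_\eta\Delta=U'D_\eta(I+M)\Delta .$$

As $M$ is lower triangular, its last $r$ columns are supported on its last $r$ rows. Thus $\Delta M\Delta=M\Delta$, and $(I+M)\Delta=\Delta(I+M\Delta)$. Cancelling the unit lower triangular matrix $I+M\Delta$ yields $PV=U'D_\eta\Delta$.

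*There is a solution at $(\eta,U')=(0,U)$.* At these parameter values, (5) says that $A_t\cdots A_1V_t$ equals the $t$-th column block of $UD_0\Delta$. By assumption 2, $A_t=C_t$ satisfies it. The left side of the $t$-th equation in (6) is then a linear function of $Y_t$ and $(L_{st})_{s>t}$, and this function is surjective by assumption 3. Different values of $t$ involve disjoint sets of these unknowns, so (6) can be solved too.

*The derivative in the unknowns is surjective there.* At $\eta=0$, the $t$-th equation in (5) involves only the unknowns $A_1,\dots,A_t$. Its derivative in $A_t$ is the map $X\mapsto XK_t$ on $\mathcal L_0$, which is surjective by assumption 1. Any prescribed variation of (5) is therefore attained by choosing the variations of $A_1,\dots,A_d$ in that order. Any prescribed variation of (6) can then be attained by varying $Y_1,\dots,Y_{d-1}$ and $L$, by assumption 3. This last step does not affect (5).

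The theorem now follows from (F1). ∎

We will mostly use the scaling

$$E_{\mathbf m}(\eta)=\operatorname{diag}(\eta^{d}I_{m_1},\eta^{d-1}I_{m_2},\dots,\eta I_{m_d}).$$

**Corollary III.5.** *Let $|\mathbf m|=N$, and let $\Delta$ be as above. If $V$ is adapted to a chain of type $\mathbf m$ that is transversal to $U$, then $U'E_{\mathbf m}(\eta)\Delta V^{-1}\in\mathcal L^d$ for all $(\eta,U')$ near $(0,U)$.*

*Proof.* Take $e_t=d+1-t$ in Theorem III.4. Then $D_0=0$, and each $K_t$ is a steerable basis of $\ker C_t$. ∎

## IV. Main Results

We return to networks and begin with the simplest application, in which only the self-weights vary in time. It already removes the Hamiltonian hypothesis from [1].

**Theorem IV.1.** *Let $G$ be strongly connected. Let $B$ be any real matrix that is positive at the positions of the links of $G$ and zero elsewhere. For almost all $T\in\mathbb C^{N\times N}$ there are complex diagonal matrices $\Lambda_1,\dots,\Lambda_N$ with*

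$$T=(B+\Lambda_N)\cdots(B+\Lambda_1).$$

*No smaller number of factors of this form suffices for almost all $T$.*

*Proof.* Let $\mathcal L=\{B+\Lambda:\Lambda\text{ complex diagonal}\}$ and $C=B-\operatorname{diag}(B\mathbf 1)$. For small $\varepsilon>0$, the matrix $I+\varepsilon C$ is stochastic and irreducible. By the Perron–Frobenius theorem, the kernel and the left kernel of $C$ are each spanned by a positive vector. Diagonal matrices can send such a vector to any vector, so $C$ is a deflator of order one.

Apply Lemma III.3(b) and Corollary III.5 with $\mathbf m=(1,\dots,1)$ and $U=\Delta=I$. Fix a suitable $V$ and a small $\eta\ne0$. As $U'$ varies near $I$, the matrices $U'E_{\mathbf m}(\eta)V^{-1}$ fill a nonempty open subset of $\mathbb C^{N\times N}$ contained in $\mathcal L^N$. Now use (F2).

Products of $d<N$ factors depend on $dN<N^2$ parameters, so the last assertion follows from (F3). ∎

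To use fewer iterations we need deflators of higher order. The next lemma is a directed counterpart of a theorem of Lovász, Saks and Schrijver [14], which relates vertex connectivity to orthogonal representations in general position. Related facts on kernels of matrices supported on digraphs are used in affine formation control [15]. We give a direct proof of the form needed here.

**Lemma IV.2.** *Let $G$ be $\kappa$-strongly connected.*

*(a) Every subspace in general position of dimension at most $\kappa+1$ is steerable for both $\mathcal S$ and $\mathcal S^\top$.*

*(b) The space $\mathcal S$ contains a deflator of each order $1\le m\le\kappa$.*

*Proof.* (a) Each vertex has at least $\kappa$ incoming links. Otherwise, deleting their tails would leave at least two vertices, one of them with no incoming link. The same holds for outgoing links. Counting the self-loop, every row and every column of the pattern has at least $\kappa+1$ free entries.

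Let $K$ be a basis matrix of an $m$-dimensional subspace in general position, with $m\le\kappa+1$. Any $m$ rows of $K$ are independent. Hence each row of $XK$ can be prescribed through the corresponding row of $X$, both for $X\in\mathcal S$ and for $X\in\mathcal S^\top$.

(b) Let $\alpha$ and $\beta$ be sets of $m$ vertices. We claim that the minor obtained by deleting rows $\alpha$ and columns $\beta$ is not identically zero on $\mathcal S$. Otherwise (F4) gives nonempty vertex sets $R,Q$ with $|R|+|Q|=N-m+1$ such that $\overline A$ vanishes on $R\times Q$. The self-loops force $R\cap Q=\emptyset$. Deleting the remaining $m-1<\kappa$ vertices leaves a digraph on $R\cup Q$ with no link from $Q$ to $R$, a contradiction.

Fix $\beta$. By the claim, there is a matrix $C^\beta\in\mathcal S$ for which these minors are nonzero for all $\alpha$. We may set its columns in $\beta$ to zero. It then has rank $N-m$, and no nonzero left null vector vanishes on an $m$-set $\alpha$. Its left kernel is thus in general position, and is steerable for $\mathcal S^\top$ by (a).

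Apply Lemma III.1 in $\mathcal S^\top$ to $(C^\beta)^\top$ and a basis of its kernel. Since a nonzero minor stays nonzero almost everywhere, we find that for almost all $W\in\mathbb F^{N\times m}$ the linear space

$$\mathcal S_W=\{C\in\mathcal S:W^\top C=0\}$$

contains a matrix whose columns outside $\beta$ are independent.

Choose $W$ with all its maximal minors nonzero and such that this holds for every $\beta$. For each $\beta$, the columns outside $\beta$ are independent for almost all $C\in\mathcal S_W$. So a single $C\in\mathcal S_W$ has this property for all $\beta$ at once.

This $C$ has rank $N-m$ and left kernel $\operatorname{ran}W$. No nonzero vector in $\ker C$ vanishes on an $m$-set $\beta$. Both kernels are therefore in general position, and $C$ is a deflator by (a). ∎

We can now prove the main theorem.

**Theorem IV.3.** *Let $G$ be a $\kappa$-strongly connected digraph on $N$ vertices, with a self-loop at each vertex.*

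*(a) Almost all $T\in\mathbb C^{N\times N}$ are computable in $\lceil (N-1)/\kappa\rceil$ steps with complex weights.*

*(b) Almost all $T\in\mathbb R^{N\times N}$ are computable in $\lceil N/\kappa\rceil$ steps with real weights.*

*(c) For $\mathbb F=\mathbb R$ or $\mathbb C$, every $T\in\mathbb F^{N\times N}$ is computable in $2\lceil N/\kappa\rceil$ steps with weights in $\mathbb F$.*

*Proof.* We apply Section III with $\mathcal L=\mathcal S$. By Lemma IV.2(b), Lemma III.3 is available for every type whose parts are at most $\kappa$.

(a) Let $d=\lceil (N-1)/\kappa\rceil$. If $d=1$, then $G$ is complete and there is nothing to prove. Otherwise put

$$m_1=\dots=m_{d-1}=\kappa,\qquad m_d=N-(d-1)\kappa,$$

so that $2\le m_d\le\kappa+1$.

By Lemma III.3(a) applied to $\mathcal S^\top$, there is a chain $(C_1,\dots,C_{d-1})$ in $\mathcal S$ of type $(\kappa,\dots,\kappa)$ whose product has its left kernel in general position. The annihilator of this left kernel is $\operatorname{ran}(C_{d-1}\cdots C_1)$. It has dimension $m_d$ and is also in general position.

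Extend an adapted matrix $[V_1\cdots V_{d-1}]$ to an invertible matrix $V$. The matrices $K_1,\dots,K_{d-1}$ of (3) are steerable. The matrix $K_d$ is a basis of $\operatorname{ran}(C_{d-1}\cdots C_1)$, so it is steerable by Lemma IV.2(a).

Set $C_d=I$ and $U_d=K_d$. By (2), for $t<d$ the matrix $C_d\cdots C_{t+1}$ has rank $N-(m_{t+1}+\dots+m_{d-1})$. Hence (4) holds for almost all choices of $U_1,\dots,U_{d-1}$, and we fix one.

Take $e_t=d-t$ and $\Delta=I$. Then

$$[C_1K_1\ \cdots\ C_dK_d]=[\,0\ \cdots\ 0\ \ U_d\,]=UD_0,$$

so Theorem III.4 applies. For a fixed small $\eta\neq0$, the matrices $U'D_\eta V^{-1}$ with $U'$ near $U$ fill a nonempty open set contained in $\mathcal S^d$. The assertion follows from (F2).

(b) Let $d=\lceil N/\kappa\rceil$, and choose $\mathbf m$ with $d$ parts, each at most $\kappa$, and with $|\mathbf m|=N$. By Lemma III.3(b), for almost all real $T$ the matrix $V=T^{-1}$ exists and is adapted to a real chain transversal to $I$. Corollary III.5 with $U'=U=\Delta=I$ gives

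$$E_{\mathbf m}(\eta)\,T\in\mathcal S^d$$

for some real $\eta\ne0$. Absorbing the diagonal matrix $E_{\mathbf m}(\eta)^{-1}$ into the leftmost factor gives $T\in\mathcal S^d$.

(c) We multiply two factorizations whose scalings cancel. Keep $d$ and $\mathbf m$ from (b). Let $\mathbf m'$ be the reversed list, and let $\Pi$ be the permutation matrix that reverses the $N$ coordinates. Then

$$E_{\mathbf m}(\eta)\,\Pi\,E_{\mathbf m'}(\eta)=\eta^{d+1}\Pi. \tag{7}$$

Let $r=\operatorname{rank}T$ and $\Delta=\operatorname{diag}(0_{N-r},I_r)$. By Lemma III.3(a), we can choose an invertible $V$ that is adapted to a chain $\mathcal C'$ of type $\mathbf m'$ and for which the first $r$ columns of $TV$ are independent.

From each later column of $V$, subtract a combination of the first $r$ columns so that the result lies in $\ker T$. This multiplies $V$ on the right by a unit upper triangular matrix, so $V$ remains adapted to $\mathcal C'$. The first $N-r$ columns of $TV\Pi$ are now zero and the others are independent. Hence

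$$TV\Pi=U\Delta \tag{8}$$

for some invertible $U$.

By Lemma III.3(b), almost every $Z\in\mathbb F^{N\times N}$ is adapted to a chain of type $\mathbf m$ transversal to $U$. By (2), the fixed chain $\mathcal C'$ is transversal to $Z\Pi$ for almost every $Z$. Choose $Z$ with both properties. For small $\eta\ne0$, two applications of Corollary III.5 show that

$$T_1=Z\Pi\,E_{\mathbf m'}(\eta)V^{-1}\qquad\text{and}\qquad T_2=U E_{\mathbf m}(\eta)\Delta Z^{-1}$$

both lie in $\mathcal S^d$. Since diagonal matrices commute, (7) and (8) give

$$T_2T_1=\eta^{d+1}U\Delta\Pi V^{-1}=\eta^{d+1}T.$$

Rescaling one factor yields $T\in\mathcal S^{2d}$. ∎

We finish with lower bounds. The first is a dimension count of the kind used in [8], [9], adjusted for diagonal rescalings.

**Theorem IV.4.** *Let $G$ have $N\ge2$ vertices, all self-loops, and $\ell$ links.*

*(a) If almost all transforms over $\mathbb F$ are computable in $d$ steps, then $G$ is strongly connected and $d\ge N(N-1)/\ell$.*

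*(b) If $G$ is the directed cycle and $N\ge3$, there is a nonempty open set of real transforms that are not computable in $N-1$ steps with real weights.*

*Proof.* (a) If there is no path from $l$ to $n$, every product of members of $\mathcal S$ has a zero in position $(n,l)$. So $G$ must be strongly connected.

A member of $\mathcal S$ with no zero diagonal entry has the form $\Lambda(I+X)$, where $\Lambda$ is invertible and diagonal and $X\in\mathcal S$ has zero diagonal. Using $(I+X)\Lambda=\Lambda(I+\Lambda^{-1}X\Lambda)$, we can write a product of $d$ such matrices as

$$\Lambda(I+X_d)\cdots(I+X_1).$$

This expression is polynomial in $N+d\ell$ parameters. If $N+d\ell<N^2$, then by (F3) a nonzero polynomial vanishes on all these products. By continuity it vanishes on all of $\mathcal S^d$, contrary to the hypothesis.

(b) Label the cycle so that the free off-diagonal positions are $(n,n+1)$ for $n<N$, and $(N,1)$. For a matrix $X$, let $X(x)$ be obtained by multiplying the entries strictly below the diagonal by an indeterminate $x$.

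Consider an index sequence from $n$ to $l$ with at most $N-1$ steps, each of which stays in place or advances by one modulo $N$. It passes from $N$ to $1$ exactly once if $l<n$, and never otherwise. Thus, for real or complex factors in $\mathcal S$ and $d\le N-1$,

$$T=A_d\cdots A_1\quad\Longrightarrow\quad T(x)=A_d(x)\cdots A_1(x). \tag{9}$$

Each $\det A_t(x)$ has degree at most one. If the factors are real, $\det T(x)$ is therefore identically zero or has only real roots.

Let $H=\overline A-I$ and $\zeta=e^{\pi i/(2N)}$. The matrix $T_0=(H-\zeta I)(H-\bar\zeta I)$ is real. Since $2\le N-1$, (9) gives

$$\det T_0(x)=(\zeta^N-x)(\bar\zeta^N-x)=x^2+1.$$

By Rouché's theorem, for every real $T$ near $T_0$ the polynomial $\det T(x)$ is nonzero and has a nonreal root near $i$. No such $T$ is a product of $N-1$ real factors from $\mathcal S$. ∎

**Corollary IV.5.** *On every $\kappa$-regular, $\kappa$-strongly connected digraph with self-loops, the least number of steps in which almost all complex transforms are computable is exactly $\lceil (N-1)/\kappa\rceil$. If $\kappa$ does not divide $N-1$, the same number is exact over $\mathbb R$. Over all strongly connected digraphs with self-loops on $N\ge3$ vertices, the worst-case value of this least number is exactly $N-1$ over $\mathbb C$ and exactly $N$ over $\mathbb R$.*

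*Proof.* A $\kappa$-regular digraph has $\ell=\kappa N$, so Theorem IV.4(a) matches Theorem IV.3(a). If $\kappa\nmid N-1$, then $\lceil N/\kappa\rceil=\lceil (N-1)/\kappa\rceil$, so it also matches Theorem IV.3(b). For the last assertion, take $\kappa=1$ in Theorem IV.3 and the directed cycle in Theorem IV.4. ∎

Such regular digraphs exist for all $1\le\kappa\le N-1$. Place the vertices on a circle and link each to its next $\kappa$ successors. After fewer than $\kappa$ deletions, each remaining vertex still has a link to the next remaining one. Theorem IV.3(a) is therefore sharp for every pair $(N,\kappa)$.

As another example, the $q$-dimensional hypercube with bidirectional links is $q$-regular and $q$-connected. The exact number of steps for almost all complex transforms is $\lceil(2^q-1)/q\rceil$, compared with the bound $2^q$ from [1].

## V. Discussion

For networks with self-loops, strong connectivity is exactly the condition under which almost all linear transforms, and in fact all of them, can be computed by (1) in finite time. Vertex connectivity $\kappa$ divides the worst-case number of iterations by $\kappa$, up to rounding, for almost all complex transforms. On $\kappa$-regular, $\kappa$-strongly connected networks, the number of free weights is the only obstruction to computing almost all complex transforms faster.

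Three questions remain open. First, on those regular networks, the number of steps needed for *every* transform lies between $\lceil (N-1)/\kappa\rceil$ and $2\lceil N/\kappa\rceil$, and we have not closed this gap. Second, when the average degree is much larger than the connectivity, our upper and lower bounds can be far apart. Third, the results concern exact arithmetic. The weights come from solving (5)–(6) near a singular product, and the subsequent rescaling by negative powers of $\eta$ can make them large. It would be useful to know how many iterations are needed when the weights must also be well conditioned.

## References

[1] S. Kar, M. Püschel, and J. M. F. Moura, "Finite-time in-network computation of linear transforms," arXiv:2104.01502, 2021.

[2] A. Sandryhaila, S. Kar, and J. M. F. Moura, "Finite-time distributed consensus through graph filters," in *Proc. IEEE ICASSP*, 2014.

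[3] S. Segarra, A. G. Marques, and A. Ribeiro, "Optimal graph-filter design and applications to distributed linear network operators," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[4] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation and consensus using linear iterative strategies," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

[5] "Implementing distributed graph filters by elementary matrix decomposition," arXiv:1909.04851, 2019.

[6] "Fast decentralized linear functions via successive graph shift operators," arXiv:1911.10070, 2019.

[7] M.-A. Belabbas, V. Bivziuk, D. Liberzon, and V. Zharnitsky, "Stability of non-autonomous linear systems with restricted connectivity," arXiv:2612.14074, 2026.

[8] K. Ye and L.-H. Lim, "Every matrix is a product of Toeplitz matrices," *Found. Comput. Math.*, vol. 16, 2016.

[9] K. Ye, "New classes of matrix decompositions," arXiv:1605.05626, 2016.

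[10] J.-H. Ju and T. Kim, "Structured matrix factorization length," arXiv:2606.07407, 2026.

[11] W. R. Clements, P. C. Humphreys, B. J. Metcalf, W. S. Kolthammer, and I. A. Walmsley, "Optimal design for universal multiport interferometers," *Optica*, vol. 3, 2016.

[12] A. Borel, *Linear Algebraic Groups*, 2nd ed. Springer, 1991.

[13] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[14] L. Lovász, M. Saks, and A. Schrijver, "Orthogonal representations and connectivity of graphs," *Linear Algebra Appl.*, vol. 114/115, 1989; correction, vol. 313, 2000.

[15] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Autom. Control*, vol. 61, 2016.
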